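# The cost of strong spikes in two-sample tests with unequal covariance matrices

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the two-sample problem for high-dimensional normal data when each population has its own strongly spiked eigenspace, whose dimension may be a fixed fraction of the sample size. We ask how the best attainable power depends on the relative position of the two eigenspaces. If their principal angles are spread out, each spike costs its own sample exactly one observation, whatever the angles are. If many angles are tied, the cost is strictly smaller. In particular, orthogonal eigenspaces can be easier to handle than nearly parallel ones. The saving disappears when the spikes exceed a second threshold. In each regime we find the exact asymptotic maximin power over all tests, and attain it by a test whose finite-sample size does not depend on the covariance matrices.

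## 1. Introduction

When the dimension $p$ is far larger than the sample size, a small part of the spectrum often dominates the covariance matrix. Let $x_{i1},\dots,x_{in_i}$, $i=1,2$, be independent samples from $N_p(\mu_i,\Sigma_i)$. We test
$$H_0:\delta=0\quad\text{vs.}\quad H_1:\delta\ne0,\qquad \delta=\mu_1-\mu_2,$$
when
$$\Sigma_i=\Gamma_i\Gamma_i^T+\Sigma_{i*},\qquad \Gamma_i\in\mathbb R^{p\times k_i},\quad \Sigma_{i*}\succeq0 .$$
We call the columns of $\Gamma_i$ the spikes, their span the spike space, and $\Sigma_{i*}$ the bulk.

In the strongly spiked eigenvalue (SSE) model of Aoshima and Yata (2018), the spike space is a leading eigenspace of $\Sigma_i$. They improved the tests of Bai and Saranadasa (1996) and Chen and Qin (2010) by projecting each sample away from its own estimated spike space. For fixed $k_i$, the null variance of their statistic is asymptotically
$$K_{1*}=2\operatorname{tr}\{(\Sigma_{1*}/n_1+\Sigma_{2*}/n_2)^2\}.$$
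Their construction involves two different subspaces, yet the angles between these do not appear in $K_{1*}$. Do the angles matter once the spikes are numerous enough to be costly?

We show that they matter through their multiplicities. Let $n=n_1+n_2$ and
$$K_0=2\sum_{i=1}^2\frac{\operatorname{tr}(\Sigma_{i*}^2)}{(n_i-k_i)^2}+4\frac{\operatorname{tr}(\Sigma_{1*}\Sigma_{2*})}{(n_1-k_1)(n_2-k_2)}.\tag{1.1}$$
Suppose, for illustration, that $p/n\to\infty$, the bulk eigenvalues are of order one, the spiked eigenvalues are of order $\lambda\gg(p/n)^{1/2}$, and the angles are bounded away from zero. For mean differences orthogonal to the spikes, the maximin power is $\Phi(\|\delta\|^2/K^{1/2}-z_\alpha)+o(1)$. Here $\Phi$ is the standard normal distribution function, $\Phi(-z_\alpha)=\alpha$, and $K$ is as follows.

1. If the principal angles are spread out, then $K=K_0$.
2. If a positive fraction of them are tied and $\lambda\ll p/n$, then $K$ is strictly smaller. For orthogonal spike spaces, the last term of (1.1) is multiplied by $1-k_1k_2/(n_1n_2)$. Other ties can make $K/K_0$ arbitrarily small.
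3. If $\lambda\gg p/n$, then $K=K_0$ whether or not there are ties.

Ma, Lan and Wang (2015) and Wang and Xu (2018) also treated a fixed number of spikes. Wang and Xu (2022) calibrated the Chen–Qin statistic under arbitrary covariances, and Wang (2026) proposed a covariance-weighted test for $\Sigma_1\ne\Sigma_2$. Li et al. (2020) and Robinson and Latimer (2025) optimized power within classes of shrinkage tests when $\Sigma_1=\Sigma_2$ and $p\asymp n$. The preprint arXiv:2612.45183 gives a maximin bound under unknown orientation that is attained by a residual projection. We know of no earlier result on the role of the angles. The problem does not reduce to a one-sample problem by pairing observations, since that merges the spike spaces into one whose dimension may exceed both sample sizes.

Section 2 gives the assumptions and the variance that replaces $K_0$ under ties. Section 3 constructs the tests, and Section 4 shows that they are optimal. Section 5 lists what remains open. The proofs are in Appendices A and B.

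## 2. Principal Angles and Asymptotic Variances

### 2.1. Assumptions

All quantities may depend on $n$, and limits are taken as $n\to\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $k=k_1+k_2$, let $\Gamma=[\Gamma_1,\Gamma_2]$, and let $\mathcal H$ be the column space of $\Gamma$. Put
$$\Psi=\operatorname{tr}\{(\Sigma_{1*}+\Sigma_{2*})^2\},\quad \lambda=\lambda_{\min}(\Gamma^T\Gamma),\quad \lambda_*=\max_i\|\Sigma_{i*}\|,\quad\lambda_0=\min_i\lambda_{\min}(\Sigma_i).$$
We use the following conditions.

**(C-i)** $k_i\ge1$ and $\liminf(n_i-k_i)/n>0$ for $i=1,2$, and $\liminf\operatorname{tr}(\Sigma_{1*}\Sigma_{2*})/\Psi>0$.

**(C-ii)** $n\lambda^2/\Psi\to\infty$ and $n\lambda_*^2/\Psi\to0$.

**(C-iii)** $\|\Gamma^T\Gamma\|=O(\lambda)$.

Compared with the SSE model, (C-ii) allows much weaker spikes but requires a flatter bulk. Under (C-iii), the spikes have a common order and the angles are bounded away from zero.

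### 2.2. Ties Among the Angles

Put
$$L_i=\Gamma_i/n_i^{1/2},\quad L=[L_1,L_2],\quad C=L^TL,\quad \Omega_i=\Sigma_{i*}/n_i,\quad\omega_{ij}=\operatorname{tr}(\Omega_i\Omega_j).$$
Symmetric matrices $S$ are partitioned into blocks $S_{ij}$ according to the populations, and $S_D=\operatorname{diag}(S_{11},S_{22})$. We call $S$ *off-diagonal* if $S_D=0$. For a $k\times k$ matrix $G\succ0$, let
$$R(G)=G_D^{-1/2}(G-G_D)G_D^{-1/2}.$$
The eigenvalues $r_1\ge\dots\ge r_k$ of $R(C)$ are the cosines of the principal angles, their negatives, and $|k_1-k_2|$ further zeros.

A *pattern* $\mathcal J$ is a family of disjoint runs of consecutive indices in $\{1,\dots,k\}$ that is symmetric under $a\mapsto k+1-a$. It may be empty.

**(C-iv)** There is a constant $\gamma>0$ such that, for each $I\in\mathcal J$, the $r_a$ with $a\in I$ differ from one another by $o\{(\Psi/n)^{1/2}/\lambda\}$, and from every other $r_b$ by at least $\gamma$. Moreover,
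$$\lim_{\eta\downarrow0}\limsup_n N(\eta)/n=0,$$
where $N(\eta)$ is the largest number of cosines outside the runs that lie in an interval of length $\eta$.

We say that the angles are *spread out* if (C-iv) holds with $\mathcal J=\emptyset$. This is automatic when $k=o(n)$.

Let $\Pi_I$ be the spectral projection of $R(G)$ for the indices in $I$. With $\bar S=G_D^{-1/2}SG_D^{-1/2}$, define
$$\pi_G(S)=\sum_{I\in\mathcal J}\Big\{\Pi_IS\Pi_I-\frac{\operatorname{tr}(\Pi_IS)}{|I|}\Pi_I\Big\},$$
$$\dot R_G(S)=\bar S-\bar S_D-\tfrac12\{R(G)\bar S_D+\bar S_DR(G)\},\qquad \mathcal T(G)=\ker(\pi_G\dot R_G).$$
Up to a rotation, $\dot R_G(S)$ is the first-order change of $R(G)$ in direction $S$. Thus $\mathcal T(G)$ consists of the perturbations that preserve the ties to first order.

Conjugation by $\operatorname{diag}(I,-I)$ changes the sign of $R(G)$ and permutes the $\Pi_I$. Hence $\pi_G$ preserves off-diagonal matrices. For invertible block-diagonal $F$, the matrix $G_D^{1/2}F(F^TG_DF)^{-1/2}$ is orthogonal. Hence $R(F^TGF)$ has the same eigenvalues as $R(G)$, and
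$$\mathcal T(F^TGF)=F^T\mathcal T(G)F.\tag{2.1}$$

Let $D$ be the codimension of $\mathcal T(C)$ in the symmetric matrices. Since $\dot R_C$ maps onto the off-diagonal matrices, each run of $m$ tied positive cosines, together with its mirror image, contributes $m(m+1)/2-1$ to $D$. A run at zero contributes $(k_1-q)(k_2-q)$, where $q$ is the number of cosines outside that run.

### 2.3. The Variance Under Ties

Define
$$\|S\|_\omega^2=\tfrac12\sum_{i,j}\|S_{ij}\|_F^2/\omega_{ij},$$
with inner product $\langle\cdot,\cdot\rangle_\omega$. Let $W=\operatorname{diag}(W_1,W_2)$, where the $W_i$ are independent $k_i\times k_i$ standard Wishart matrices with $n_i-1$ degrees of freedom.

For a space $\mathcal T$ of symmetric matrices, choose a basis $(S_j)$ that is orthonormal for the form $\mathcal I_W(S)=\|W^{1/2}SW^{1/2}\|_\omega^2$, and set
$$\tau(W,\mathcal T)=\sum_j\|S_j\|_F^2 .$$
This is the trace of the inverse of $\mathcal I_W$ restricted to $\mathcal T$. With $g_i=k_i/(n_i-k_i)$, let
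$$K_{\mathcal J}=2\sum_{i,j}\omega_{ij}(1+g_i+g_j)+2\,\mathbb E\,\tau(W,\mathcal T(C)).\tag{2.2}$$
The first sum accounts for the bulk and for the error in the estimated spike directions. The last term is the error in estimating $C$, and ties reduce only this term.

**Proposition 1.** *Assume (C-i) and (C-iv).*

*(a) We have $K_\emptyset/K_0\to1$ and $(K_\emptyset-K_{\mathcal J})/K_0\asymp D/n^2$. Hence $K_{\mathcal J}/K_0\to1$ if and only if $D=o(n^2)$.*

*(b) If $\Gamma_1^T\Gamma_2=0$ and all indices form one run, then*
$$K_{\mathcal J}=K_0\{1+o(1)\}-4\,\frac{k_1k_2}{n_1n_2}\,\frac{\operatorname{tr}(\Sigma_{1*}\Sigma_{2*})}{(n_1-k_1)(n_2-k_2)}.$$

*(c) Let $k_1=k_2$ and $(C_{11},C_{12},C_{22})\propto(I,\rho tI,t^2I)$, with $\rho\in(0,1)$ and $t$ fixed. Let $\mathcal J$ consist of the two runs at $\pm\rho$. Then, for large $t$,*
$$K_{\mathcal J}=K_0\{1+O(1/t)+o(1)\}-2\,\frac{k_1^2}{n_1^2}\,\frac{\operatorname{tr}(\Sigma_{1*}^2)}{(n_1-k_1)^2}.$$

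In (c), take $n_1=n_2$, let $k_1/n_1$ be near one, let $\Sigma_{2*}$ be a small multiple of $\Sigma_{1*}$, and then take $t$ large. This makes $K_{\mathcal J}/K_0$ as small as we please.

## 3. Test Procedure Using Both Eigenstructures

### 3.1. Exact Calibration

Let $d=\bar x_1-\bar x_2$. Orthonormal contrasts within sample $i$, divided by $n_i^{1/2}$, give independent vectors $y_{il}\sim N_p(0,\Sigma_i/n_i)$, $l=1,\dots,n_i-1$, which are independent of $d$.

Choose $b\to\infty$ with $b=o(n)$, and put $d_l=y_{1l}+y_{2l}$ for $l\le b$. Collect the remaining contrasts of sample $i$ in $Y_i$, and let $Y=[Y_1,Y_2]$. For a symmetric matrix $A$ computed from $Y$,
$$\text{reject }H_0\iff d^TAd\text{ is among the }\lfloor\alpha(b+1)\rfloor\text{ largest of }d^TAd,\ d_1^TAd_1,\dots,d_b^TAd_b.\tag{3.1}$$
Equal values are ordered at random. This combines the pairing of Scheffé (1943), applied to a vanishing fraction of the data, with the rank calibration of Barnard (1963).

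**Theorem 1.** *For all $p,\Sigma_1,\Sigma_2$ and every common mean, the test (3.1) rejects with probability $\lfloor\alpha(b+1)\rfloor/(b+1)$.*

### 3.2. Choice of $A$

Let $\hat U_i$ contain the leading $k_i$ eigenvectors of $Y_i^TY_i$. Let $\hat U_i'$ contain the other eigenvectors, and let $\hat\kappa_i$ be the mean of their eigenvalues. Write $\hat U$ and $\hat U'$ for the corresponding block-diagonal matrices, and put
$$\tilde G=Y^TY-\operatorname{diag}(\hat\kappa_1I,\hat\kappa_2I),\qquad \hat G=\hat U^T\tilde G\hat U,\qquad \hat Y=Y\hat U.$$
Subtracting $\hat\kappa_i$ is the noise reduction of Yata and Aoshima (2012). Let $\hat\omega_{ij}$ be the mean square of the entries in block $(i,j)$ of $\hat U'^T\tilde G\hat U'$.

Let $\hat N$ be the symmetric solution of least $\hat\omega$-norm to
$$\pi_{\hat G}\dot R_{\hat G}(N)=\pi_{\hat G}R(\hat G).\tag{3.2}$$
This is one Newton step towards tying the sample cosines, of the kind used for multiple eigenvalues by Overton (1988). Obtain $B$ from $\hat G^{-1/2}\hat N\hat G^{-1/2}$ by truncating its eigenvalues to $[-1,1]$, and define
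$$A_{\mathcal J}=I_p-\hat Y\hat G^{-1/2}(I+B)\hat G^{-1/2}\hat Y^T.$$
For the empty pattern, $B=0$. If a step is undefined, set $A_{\mathcal J}=I_p$. The test is invariant under common translations, orthogonal transformations and rescalings of the data.

**Theorem 2.** *Assume (C-i) and (C-ii). Uniformly in $\delta\perp\mathcal H$, the test (3.1) has power $\Phi(\|\delta\|^2/K^{1/2}-z_\alpha)+o(1)$ in each of the following cases.*

*(a) $A=A_\emptyset$ and $K=K_0$.*

*(b) $A=A_{\mathcal J}$ and $K=K_{\mathcal J}$, provided that (C-iii) and (C-iv) hold and $n\lambda\lambda_*/\Psi\to0$.*

Unlike Theorem 6 of Aoshima and Yata (2018), part (a) needs no upper bound on the spikes, no gaps between them, and no condition on the common mean. Their theorem, on the other hand, allows non-normal data and shared spike directions.

**Remark 1.** One may estimate $k_1,k_2$ and $\mathcal J$ from $Y$ without affecting Theorem 1. In the setting of (b), suppose that $(\Psi/n)^{1/2}\log n=o(\lambda)$, that each run has length of order $n$, and that every interval of length $1/\log n$ contains $O(n/\log n)$ of the other $r_a$. Then the following estimates can be used.

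- For $k_i$, count the eigenvalues of $Y_i^TY_i$ that exceed the smallest by more than $1/\log n$ times their range.
- For the runs, take those sets $\{a':|\hat r_{a'}-\hat r_a|\le1/\log n\}$ with at least $n/(\log n)^{1/2}$ elements, where the $\hat r_a$ are the eigenvalues of $R(\hat G)$.

By Weyl's inequality and Steps 1 and 2 of the proof of Theorem 2, both are correct with probability tending to one.

## 4. Optimality

We compare with all tests, including those that know $(\Sigma_1,\Sigma_2)$ up to a common rotation. Consider the covariance pairs $(O\Sigma_1O^T,O\Sigma_2O^T)$, with $O$ orthogonal and the means arbitrary. Let $\beta^*(\Delta)$ be the supremum, over tests of level $\alpha$ on this family, of the infimum of the power over all alternatives with $\delta\perp O\mathcal H$ and $\|\delta\|^2\ge\Delta$.

**Theorem 3.** *Assume (C-i) to (C-iii), and let $0<\Delta=O(K_0^{1/2})$. Then*
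$$\beta^*(\Delta)=\Phi(\Delta/K^{1/2}-z_\alpha)+o(1)$$
*in each of the following cases.*

*(a) The angles are spread out, and $K=K_0$.*

*(b) Condition (C-iv) holds, $n\lambda\lambda_*/\Psi\to0$, and $K=K_{\mathcal J}$.*

*(c) $n\lambda\lambda_0/\Psi\to\infty$, and $K=K_0$.*

*The test (3.1) attains this power, with $A_\emptyset$ in (a) and (c) and with $A_{\mathcal J}$ in (b).*

When $k=o(n)$, part (a) shows that the variance $K_{1*}$ of Aoshima and Yata cannot be improved under these conditions.

For many spikes, take $n_1=n_2$, $k_1=k_2\sim cn_1$ with $0<c<1$, $\Sigma_{1*}=\Sigma_{2*}=I_p$, and $p/n\to\infty$. The limits of $K/K_{1*}$ are then as follows.

| Cosines of the angles | $(p/n)^{1/2}\ll\lambda\ll p/n$ | $\lambda\gg p/n$ |
|---|---|---|
| Equally spaced in $[0.98,0.99]$ | $(1-c)^{-2}$ | $(1-c)^{-2}$ |
| Equally spaced in $[0,0.01]$ | $(1-c)^{-2}$ | $(1-c)^{-2}$ |
| All zero | $(1-c^2/2)(1-c)^{-2}$ | $(1-c)^{-2}$ |

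**Remark 2.** Ties occur in the simplest random factor model. In the same setting, let the corresponding entries of $\Gamma_1$ and $\Gamma_2$ be i.i.d. centered normal pairs with equal variances and fixed correlation $\rho\in[0,1)$. All cosines are then $\rho+O_P\{(n/p)^{1/2}\}$. They are therefore tied in the sense of (C-iv) throughout the range $(p/n)^{1/2}\ll\lambda\ll p/n$.

## 5. Conclusion

A spike costs one observation unless the two spike spaces have many equal principal angles. Equal angles reduce the number of parameters in $C$, and an exact test can use this reduction as long as the spikes are not too strong.

The results are for normal data, and the power statements are asymptotic and have not been examined by simulation. We have not treated shared spike directions, the boundary $n\lambda\lambda_*\asymp\Psi$, or shrinking clusters of angles wider than (C-iv) allows.

## Appendix A

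In this appendix we prove the results of Sections 2 and 3. The letter $c$ denotes positive constants. Let $\Omega=\Omega_1+\Omega_2$ and $\omega_i=\omega_{i1}+\omega_{i2}$, and let $P$ project onto $\mathcal H$. Rescale the data so that $\operatorname{tr}\Omega^2=1$. By (C-i) and the Cauchy–Schwarz inequality, $\omega_{ij}\asymp1$ and $K_0\asymp1$. Put
$$\ell=\lambda_{\min}(C),\quad \ell_*=\max_i\|\Omega_i\|,\quad \varepsilon=1/(\sqrt n\,\ell),\quad\varepsilon_*=\sqrt n\,\ell_*.$$
Condition (C-ii) says that $\varepsilon,\varepsilon_*\to0$, so $\ell_*/\ell\to0$. Also, $n\lambda\lambda_*/\Ps i\asymp n\ell\ell_*$.

We use three standard facts.

**(F1)** If $W_i$ has $n_i-o(n)$ degrees of freedom, then $\|W_i\|/n$ and $n\|W_i^{-1}\|$ are bounded in every $L^q$, and bounded by a constant with probability tending to one. Moreover, $\operatorname{tr}W_i^{-1}=g_i+o_P(1)$.

**(F2)** Let $\zeta,\zeta'$ be equal or independent standard Gaussian matrices with at most $n$ columns. For a fixed matrix $H$, put $|H|=\|H\|_F+\sqrt n\|H\|$. Then
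$$\|H\zeta\|=O(|H|),\qquad \|\zeta^TH\zeta'-\mathbb E\,\zeta^TH\zeta'\|=O(\sqrt n\,|H|),$$
both in every $L^q$ and outside an event of probability $e^{-n}$. This follows from the Hanson–Wright inequality and a net of the unit sphere (Rudelson and Vershynin (2013)).

**(F3)** Let $\xi$ be standard Gaussian and $H$ symmetric, with $\|H\|_F=O(1)$ and $\|H\|\to0$. Then the Wasserstein distance from $\xi^TH\xi-\operatorname{tr}H$ to $N(0,2\|H\|_F^2)$ tends to zero.

**Lemma A.1.** *Assume (C-i), and let $\mathcal T'\subset\mathcal T$ be nonrandom.*

*(i) $\mathbb E\tau(W,\mathcal T)-\mathbb E\tau(W,\mathcal T')\asymp(\dim\mathcal T-\dim\mathcal T')/n^2$.*

*(ii) $\tau(W,\mathcal T)=\mathbb E\tau(W,\mathcal T)+o_P(1)$. Changing the degrees of freedom by $o(n)$ changes the expectation by $o(1)$.*

*(iii) If $\mathcal T$ consists of all symmetric matrices supported on a symmetric set of blocks $(i,j)$, then $\mathbb E\tau(W,\mathcal T)=\sum\omega_{ij}g_ig_j+o(1)$, the sum being over those blocks.*

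*Proof.* We have $\|W^{-1}\|^{-2}\|S\|_F^2\lesssim\mathcal I_W(S)\lesssim\|W\|^2\|S\|_F^2$. Extending an orthonormal basis of $\mathcal T'$ gives (i).

Adding one degree of freedom adds a matrix $zz^T$ to $W$. The change in the bilinear form of $\mathcal I_W$ vanishes whenever one argument satisfies $Sz=0$, so it has rank at most $k$. Hence $\tau$ changes by at most $ck\|W^{-1}\|^2$, which is $O(1/n)$ in $L^2$. This and the Efron–Stein inequality give (ii).

For (iii), use elementary symmetric matrices in an eigenbasis of $W$. This gives $\tau=\sum\omega_{ij}\operatorname{tr}W_i^{-1}\operatorname{tr}W_j^{-1}+O(\operatorname{tr}W^{-2})$. ∎

**Proof of Proposition 1.** Since $K_0=2\sum\omega_{ij}(1+g_i)(1+g_j)$, part (a) follows from Lemma A.1. In (b), $\mathcal T(C)=\{S:S_{12}=0\}$, so (iii) applies. In (c),
$$\mathcal T(C)=\{S:\ \rho S_{11}+\rho t^{-2}S_{22}-t^{-1}(S_{12}+S_{21})\in\mathbb RI\}.$$
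This is the image of $\{S:S_{11}\in\mathbb RI\}$ under a linear map within $O(1/t)$ of the identity. When $W$ has bounded condition number, such a map changes $\tau$ by a factor $1+O(1/t)$. Now use (F1) and Lemma A.1. ∎

**Proof of Theorem 1.** Under $H_0$, the vectors $d,d_1,\dots,d_b$ are i.i.d. and independent of $A$. ∎

**Proof of Theorem 2.** Matrix errors are measured in operator norm unless stated otherwise.

*Step 1: the estimated eigenspaces.* Write $Y=LZ+V$. Here $Z=\operatorname{diag}(Z_1,Z_2)$ has standard Gaussian blocks, and the columns of $V_i$ are independent $N(0,\Omega_i)$. Put
$$W=ZZ^T,\quad U=Z^TW^{-1/2},\quad \kappa_i=\operatorname{tr}\Omega_i,\quad E=V^TV-\mathbb EV^TV,\quad E_0=U^TEU.$$
By (F2),
$$\|E\|=O_P(\sqrt n),\quad \|PV\|^2=O_P(n\ell_*)=o_P(\sqrt n),\quad V^T\Omega V=\operatorname{diag}(\omega_1I,\omega_2I)+o_P(1).\tag{A.1}$$

Let $P_i$ project onto the span of $L_i$, and let $M_i=Y_i^TP_iY_i$. Then $Y_i^TY_i-\kappa_iI=M_i+O_P(\sqrt n)$. Also $P_iY_i=L_i(Z_i+L_i^+V_i)$, where $^+$ denotes the pseudoinverse and $L_i^+V_i=o_P(\sqrt n)$. With probability tending to one, $M_i$ therefore has rank $k_i$ and nonzero eigenvalues at least $cn\ell$.

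Weyl's inequality and the eigenvector equation give $M_i\hat U_i'=O_P(\sqrt n)$. Hence the span of $\hat U_i'$ is within angle $O_P(\varepsilon)$ of $\ker M_i$, and
$$\|P_iY_i\hat U_i'\|^2=O_P(1/\ell)=o_P(\sqrt n).$$
Moreover, $\ker M_i$ is within angle $o_P(1)$ of $\ker Z_i$.

The matrix $A_{\mathcal J}$ does not depend on the orthonormal bases chosen for these subspaces. We may thus assume $\hat U=U+o_P(1)$ and $\hat U'=U'+o_P(1)$, where $U'$ is a block-diagonal orthonormal basis of $\ker Z$ that depends only on $Z$. It follows that
$$\hat U'^T\{Y^TY-\operatorname{diag}(\kappa_1I,\kappa_2I)\}\hat U'=U'^TEU'+o_P(\sqrt n).$$
The entries of $U'^TEU'$ are centered and have bounded fourth moments. Their variances are $\omega_{ij}$, doubled on the diagonal, and entries with disjoint indices are independent. Consequently $\hat\kappa_i=\kappa_i+o_P(\sqrt n)$ and $\hat\omega_{ij}=\omega_{ij}+o_P(1)$.

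With $F=(Z+L^+V)\hat U$, we obtain
$$\hat Y=LF+(I-P)V\hat U,\qquad \hat G=F^TCF+\hat E,\tag{A.2}$$
where
$$F=W^{1/2}+o_P(\sqrt n),\qquad \hat E=E_0+o_P(\sqrt n),\qquad\hat G^{-1}=O_P\{1/(n\ell)\}.$$

*Step 2: the correction for ties.* Let $\mathcal P$ be the $\omega$-orthogonal projection onto $W^{1/2}\mathcal T(C)W^{1/2}$. It depends only on $Z$. We claim that
$$\|\mathcal PE_0\|=O_P(\sqrt n),\qquad \|\hat G^{1/2}B\hat G^{1/2}-(E_0-\mathcal PE_0)\|_F=o_P(n).\tag{A.3}$$
In case (a), $\mathcal P$ is the identity and $B=0$, so we consider case (b).

Given $Z$ and a unit vector $x$, we have $x^T(\mathcal PE_0)x=\operatorname{tr}(HE_0)$ with $\|H\|_F\le c$. This is a centered Gaussian quadratic form whose matrix has Frobenius norm $O(1)$ and operator norm $O(\ell_*)$. The Hanson–Wright inequality and a net give the first bound in (A.3).

Put $G_1=(Z\hat U)^TC(Z\hat U)$. Since $Z\hat U$ is block-diagonal, $R(G_1)$ has eigenvalues $r_1,\dots,r_k$. By (C-iii), (A.1) and $n\ell\ell_*\to0$,
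$$\|F^TCF-G_1\|\le2\|LZ\|\|PV\|+\|PV\|^2=o_P(\sqrt n).$$
Hence
$$S:=\hat G-G_1=E_0+o_P(\sqrt n),\qquad \hat G_D^{-1/2}S\hat G_D^{-1/2}=O_P(\varepsilon).$$
Expanding the inverse square roots gives
$$R_1:=R(\hat G_D^{-1/2}G_1\hat G_D^{-1/2})=R(\hat G)-\dot R_{\hat G}(S)+O_P(\varepsilon^2).$$

The gap in (C-iv) bounds the number of runs. It also implies that the spectral projections of $R_1$ and $R(\hat G)$ for a run differ by $O_P(\varepsilon)$. The compression of $R_1$ by the latter projection is thus scalar up to $o(\varepsilon)+O_P(\varepsilon^2)$. Therefore
$$\pi_{\hat G}R(\hat G)=\pi_{\hat G}\dot R_{\hat G}(S)+S',$$
where $S'=o_P(\varepsilon)$ is off-diagonal and lies in the range of $\pi_{\hat G}$. So
$$S+\hat G_D^{1/2}S'\hat G_D^{1/2}=E_0+o_P(\sqrt n)$$
solves (3.2), and $\hat N$ is its $\hat\omega$-orthogonal projection onto $\mathcal T(\hat G)^\perp$.

The map $N\mapsto N-G_D^{1/2}\pi_G\dot R_G(N)G_D^{1/2}$ is a projection onto $\mathcal T(G)$. The matrices $\hat G$ and $W^{1/2}CW^{1/2}$ have bounded condition numbers and relative difference $o_P(1)$. By the gap again, their two projections differ by $o_P(1)$ as operators for the Frobenius norm. The same then holds for the orthogonal projections onto their ranges. With (2.1) and the consistency of $\hat\omega_{ij}$, this gives
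$$\|\hat N-(E_0-\mathcal PE_0)\|_F=o_P(n).$$
Truncation of eigenvalues is a Frobenius contraction. With probability tending to one it fixes $\hat G^{-1/2}(E_0-\mathcal PE_0)\hat G^{-1/2}$, which is $O_P(\varepsilon)$. This proves (A.3).

*Step 3: the null distribution.* For $\delta=0$, write $d=Lf+v$ with $v=\Omega^{1/2}\zeta$, where $\xi=(f,\zeta)$ is standard Gaussian and independent of $(Z,V)$. Put
$$\beta_0=F^{-1}(f+L^+v),\qquad w=\hat U^TV^T(I-P)v,\qquad r=w-\hat E\beta_0.$$
By (A.2), $\beta:=\hat G^{-1}\hat Y^Td=\beta_0+\hat G^{-1}r$, and
$$d^TAd=\|(I-P)v\|^2-2\beta_0^Tw+\beta_0^T\hat E\beta_0-r^T\hat G^{-1}r-\beta^T\hat G^{1/2}B\hat G^{1/2}\beta.\tag{A.4}$$

For a linear function $x$ of $\xi$, let $[x]$ denote its operator norm. The matrix of the form $x^THy$ has Frobenius norm at most $[x]\|H\|_F[y]$. From Step 1,
$$[\beta_0-W^{-1/2}f]+[\beta-\beta_0]=o_P(n^{-1/2}),\qquad[w-U^TV^Tv]=o_P(1),\qquad[w]+[r]=O_P(1).$$
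Also $\|\hat G^{-1}\|_F=O_P(\varepsilon)$ and $\|\Omega^{1/2}P\Omega^{1/2}\|_F=O(\varepsilon_*)$. Thus, up to a matrix of Frobenius norm $o_P(1)$, the form (A.4) equals
$$\|v\|^2-2f^TW^{-1/2}U^TV^Tv+f^TW^{-1/2}(\mathcal PE_0)W^{-1/2}f.$$
By (A.1) and (A.3), the matrix of this form has operator norm $o_P(1)$. Its squared Frobenius norm is
$$1+2\sum_i\omega_ig_i+\|W^{-1/2}(\mathcal PE_0)W^{-1/2}\|_F^2+o_P(1).\tag{A.5}$$

Given $Z$, we have $\operatorname{Var}\langle S,E_0\rangle_\omega=\|S\|_\omega^2$ for every symmetric $S$. The squared norm in (A.5) therefore has conditional mean $\tau(W,\mathcal T(C))$. The norm itself has gradient at most $c\|W^{-1}\|\|\Omega^{1/2}V\|$ in the Gaussian coordinates of $V$, so it concentrates by the Gaussian Poincaré inequality.

By Lemma A.1, (A.5) is $K/2+o_P(1)$. By (F3), the centered form $d^TAd$ is, conditionally on $(Z,V)$, asymptotically $N(0,K)$.

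*Step 4: the power.* For a unit vector $e\perp\mathcal H$, we have $\|\hat Y^Te\|^2\le\|V^Te\|^2=O_P(n\ell_*)$, with constants not depending on $e$. Hence $e^TAe=1+O_P(\ell_*/\ell)$. For the null vector $d$ of Step 3,
$$e^TAd=e^Tv-e^T\hat Y\hat G^{-1/2}(I+B)\hat G^{1/2}\beta.$$
This has conditional variance $O_P(\ell_*)$, because either $B=0$ or $\hat G$ has bounded condition number. Adding $\delta$ to $d$ therefore adds $\|\delta\|^2\{1+o_P(1)\}+o_P(\|\delta\|)$ to the statistic. Since $b\to\infty$, the centered critical value in (3.1) is $z_\alpha K^{1/2}+o_P(1)$. The result follows. ∎

## Appendix B

In this appendix we prove Theorem 3, keeping the normalization of Appendix A. We first show that a suitable prior on $\delta$ acts as a shift of one entry of the Gram matrix. We then produce that shift by a vector field on the underlying Gaussian space and integrate by parts. Bounding the score of a marginal in this way is a known device; see Gobet (2001) and Artstein et al. (2004).

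Take $\mu_1=\mu_2$, and put $y_{10}=\bar x_1-\mu_1$ and $y_{20}=\mu_2-\bar x_2$. Collect all $n$ vectors $y_{il}$ in
$$X=L\bar Z+V,\qquad E=V^TV-\mathbb EV^TV,$$
where $\bar Z$ is block-diagonal with standard Gaussian blocks. Let $M$ be the $n\times(n-1)$ matrix that adds the two columns with $l=0$ and keeps the others. Then
$$XM=[d,Y],\qquad \bar ZM=[f,Z],$$
where $Y$ now contains all the contrasts. Put $W=ZZ^T$ and $\mathcal G=M^TX^TXM$. Let $e_0$ be the coordinate vector of the column $d$.

Let $\Xi_i=\Omega_i^{1/2}P_i'\Omega_i^{1/2}$, where $P_i'$ projects onto the orthogonal complement of the range of $\Omega_i^{1/2}L$. Then $\Xi_iL=0$, and $\Omega_i-\Xi_i\succeq0$ has rank at most $k$. Write $V=V'+V''$ with independent terms, whose columns in group $i$ have covariances $\Omega_i-\Xi_i$ and $\Xi_i$.

Let $\xi$ collect the standard Gaussian coordinates of $(\bar Z,V',V'')$. For a vector field $h$, put $\partial^*h=\xi^Th-\operatorname{div}h$, so that
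$$\mathbb E(h^T\nabla\varphi)=\mathbb E(\varphi\,\partial^*h).$$

**Lemma B.1.** *There is a function $\chi$ of $V$, with $0\le\chi\le1$ and $\mathbb P(\chi=1)\to1$, that has the following property. Let $\Theta$, symmetric $n\times n$, and $\bar u$, of size $k\times n$, be functions of $\bar Z$ with $\mathbb E\|\Theta\|_F^2=O(1)$ and $\mathbb E\|\bar u\|_F^2=O(\varepsilon^2)$. Then there is a field $h$ that moves only $V''$, changes $X^TX$ with velocity*
$$\Theta-V^TL\bar u-\bar u^TL^TV\quad\text{on }\{\chi>0\},$$
*and satisfies $\partial^*(\chi h)-\langle\Theta,E\rangle_\omega\to0$ in $L^2$.*

*Proof.* Let $J_i$ select the rows in group $i$, and put
$$Q_i=V^T\Xi_iV,\quad Q_i'=V^T\Xi_i^2V,\quad E_i''=V_i''^TV-\operatorname{tr}(\Xi_i)J_i,\quad D_i=\operatorname{diag}(\omega_{i1}I,\omega_{i2}I).$$
The derivative of $\zeta^TH\zeta'$ in a unit direction has Frobenius norm at most $\|H\zeta'\|+\|H^T\zeta\|$. Thus (F2) gives the following upper bounds, up to constants, in every $L^q$.

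| Matrix | Operator norm | Largest Frobenius norm of a unit directional derivative |
|---|---|---|
| $E$ | $\sqrt n$ | $1$ |
| $E_i''-J_iE$ | $\sqrt n\,\varepsilon_*$ | $\varepsilon_*$ |
| $Q_i-D_i$ | $\varepsilon_*$ | $\ell_*$ |
| $Q_i'$ | $\ell_*$ | $\ell_*^2$ |

Let $\chi$ be a Lipschitz function of $\max_i\|Q_i-D_i\|$, equal to one below $\min\omega_{ij}/4$ and to zero above $\min\omega_{ij}/2$. Outside an event of probability $ce^{-n}$, we have $\chi=1$ and $\nabla\chi=0$. All terms containing $1-\chi$ or $\nabla\chi$ below are therefore negligible.

Put $\Theta'=\Theta/2-V^TL\bar u$, which does not depend on $V''$. Move column $a$ of $V''$, in group $i$, with velocity $\Xi_iVQ_i^{-1}\Theta'e_a$. In Gaussian coordinates this is the field $\Xi_i^{1/2}VQ_i^{-1}\Theta'e_a$. Since $L^T\Xi_i=0$, we get $X^T\dot X=\Theta'$, as required.

Direct differentiation gives $\partial^*h=\operatorname{tr}(\Upsilon\Theta')$, where
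$$J_i\Upsilon=\{E_i''+\operatorname{tr}(Q_i^{-1}Q_i')J_i+J_iQ_i^{-1}Q_i'\}Q_i^{-1}.$$
Define $\mathcal R$ by $J_i\mathcal R=J_i\Upsilon-J_iED_i^{-1}$. Then
$$\partial^*h=\langle\Theta,E\rangle_\omega+\tfrac12\operatorname{tr}(\mathcal R\Theta)-\operatorname{tr}(\Upsilon V^TL\bar u).\tag{B.1}$$

On $\{\chi>0\}$, the table and the product rule show that $\|\mathcal R\|=O(\sqrt n\,\varepsilon_*)$ and that its unit directional derivatives have Frobenius norm $O(\varepsilon_*)$, both in $L^2$. By the Poincaré inequality, $\operatorname{Var}(\chi\operatorname{tr}\mathcal R_{ii})=o(n)$. The mean of $\chi\operatorname{tr}\mathcal R_{ii}$ is $o(1)$: apply $\mathbb E\,\partial^*(\chi h)=0$ with $\Theta'=J_i^TJ_i$, and use $\mathbb EE=0$.

For $O$ Haar distributed on $O(n_1)\times O(n_2)$, Schur orthogonality gives
$$\mathbb E\{\operatorname{tr}(O^THOH')\}^2\le\frac cn\Big\{\|H\|^2+\sum_i(\operatorname{tr}H_{ii})^2\Big\}\|H'\|_F^2,\qquad \mathbb E\{\operatorname{tr}(O^TH)\}^2\le\frac cn\|H\|_F^2.$$
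The first bound holds because every nontrivial irreducible component of the conjugation action has dimension of order $n^2$.

The substitution $(V',V'')\mapsto(V'O,V''O)$ preserves the law and leaves $\chi$, $\Theta$ and $\bar u$ unchanged. It sends $\mathcal R$ to $O^T\mathcal RO$ and $\Upsilon V^T$ to $O^T\Upsilon V^T$. Hence the second term of (B.1), multiplied by $\chi$, is $o(1)$ in $L^2$. Since $\|\Upsilon\|=O(\sqrt n)$ and $\|V^TL\|^2=O(n\ell\ell_*)$, the third term, multiplied by $\chi$, has second moment
$$O(n\ell\ell_*\varepsilon^2)=O(\ell_*/\ell)\to0.\qquad∎$$

**Lemma B.2.** *Fix $\theta>0$, and let $\delta\sim N(0,\theta\,\Xi_1^2/\operatorname{tr}\Xi_1^2)$ be independent of $X$. Then $\delta\perp\mathcal H$ and $\|\delta\|^2\to\theta$ in probability. The total variation distance between the Gram matrix of $[d+\delta,Y]$ and $\mathcal G+\theta e_0e_0^T$ tends to zero.*

*Proof.* The first assertions follow from $\Xi_1L=0$, $\operatorname{tr}\Xi_1^2=\omega_{11}+o(1)$ and $\|\Xi_1\|\to0$.

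Let $a$ index the column $y_{10}$, and let $x$ be $\|(I-P)y_{10}\|^2$ minus its mean. Let $\mathcal F$ consist of $PX$ and all entries of $X^TX$ other than $(a,a)$. Then $\mathcal G$ is a function of $(x,\mathcal F)$, and adding $\theta$ to $x$ adds $\theta e_0e_0^T$ to $\mathcal G$. Both $E_{aa}$ and $\|V''e_a\|^2-\operatorname{tr}\Xi_1$ differ from $x$ by $O(\varepsilon_*)$ in $L^2$.

Apply Lemma B.1 with $\Theta=e_ae_a^T$ and $\bar u=0$. This gives
$$\mathbb E\{\partial_x\psi(x,\mathcal F)-x\psi(x,\mathcal F)/(2\omega_{11})\}\to0,$$
uniformly over smooth $\psi$ with $\psi$ and $\partial_x\psi$ bounded by a constant. Take for $\psi$ the solution in $x$ of the equation of Stein (1972) for a smooth bounded function of $(x,\mathcal F)$. It follows that $(x,\mathcal F)$ is within $o(1)$ in total variation of a pair in which $x\sim N(0,2\omega_{11})$ is independent of $\mathcal F$. For that pair, shifting $x$ by $\theta$ multiplies the density by
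$$\Lambda(x)=\exp\{\theta x/(2\omega_{11})-\theta^2/(4\omega_{11})\}.$$

On the other hand, adding $\delta$ changes the covariance of $V''e_a$ from $\Xi_1$ to $\Xi_1+t\Xi_1^2$, where $t=\theta/\operatorname{tr}\Xi_1^2$. Since $\|\Xi_1\|\to0$, the log likelihood ratio is
$$\tfrac t2(\|V''e_a\|^2-\operatorname{tr}\Xi_1)-\tfrac{t^2}4\operatorname{tr}\Xi_1^2+o_P(1)=\log\Lambda(x)+o_P(1).$$
The likelihood ratios are uniformly integrable, because they and their lognormal subsequential limits have mean one. Truncating $\Lambda$ now gives the result. ∎

From now on, $K$ means $K_{\mathcal J}$ in case (b) of Theorem 3, and $K_\emptyset$ in cases (a) and (c).

**Lemma B.3.** *For each $\eta'>0$, there is a random variable $\mathcal S$, bounded in $L^2$, such that*
$$\mathbb E\chi\varphi(\mathcal G+\theta e_0e_0^T)-\mathbb E\chi\varphi(\mathcal G)=\int_0^\theta\mathbb E\{\varphi(\mathcal G+se_0e_0^T)\,\mathcal S\}\,ds\tag{B.2}$$
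*for every bounded measurable $\varphi$. With $\sigma=K^{-1/2}+\eta'$ and $\mathsf N\sim N(0,1)$, it satisfies*
$$\mathbb E(\mathcal S-y)_+\le\mathbb E(\sigma\mathsf N-y)_++o(1)\quad\text{for each }y\in\mathbb R.\tag{B.3}$$

*Proof.* We first treat cases (a) and (b).

*Step 1: perturbations that the spikes can produce.* Work in an eigenbasis of $R=R(C)$. For $0<\eta<\gamma$, let
$$\mathcal T_\eta=\{S:\ \dot R_C(S)_{ab}=0\text{ whenever }|r_a-r_b|\le\eta\}.$$
For large $n$, $\mathcal T_\eta\subset\mathcal T(C)$. We count the additional constraints.

- Each run adds at most one.
- Pairs involving a cosine outside the runs, or its negative, add $O\{nN(2\eta)\}$.
- Pairs among the $|k_1-k_2|$ extra zeros add none. Their eigenvectors can be taken in a single block, and $\dot R_C(S)$ is off-diagonal.

By (C-iv) and Lemma A.1,
$$\lim_{\eta\downarrow0}\limsup_n\{\mathbb E\tau(W,\mathcal T(C))-\mathbb E\tau(W,\mathcal T_\eta)\}=0.\tag{B.4}$$

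Every $S\in\mathcal T_\eta$ can be written as
$$S=CH+H^TC,\qquad H\text{ block-diagonal},\qquad \|H\|_F\le c\|S\|_F/(\eta\ell).\tag{B.5}$$
To see this, divide the nonzero entries of $\dot R_C(S)$ by $r_a-r_b$. This gives an antisymmetric $H_1$ with $RH_1-H_1R=\dot R_C(S)$. Because $R$ and $\dot R_C(S)$ are off-diagonal, we may replace $H_1$ by its block-diagonal part. Then $H=C_D^{-1/2}(\bar S_D/2+H_1)C_D^{1/2}$ satisfies (B.5).

*Step 2: the cheapest remainder.* Give a symmetric $(n-1)\times(n-1)$ matrix $T$ the norm
$$\|T\|_\circ=\min\{\|\Theta\|_\omega:\ \Theta=\Theta^T,\ M^T\Theta M=T\}.$$
For $u=[\dot f,\dot Z]$ with $\dot Z$ block-diagonal, let
$$\mathcal Du=[f,Z]^TCu+u^TC[f,Z].$$
Given $S\in\mathcal T_\eta$ and $t=(t_1,t_2)\in\mathbb R^k$, take $\dot Z=HZ$ and $\dot f=C^{-1}(t-H^TCf)$. Then
$$\mathcal Du=\begin{pmatrix}2f^Tt-f^TSf&t^TZ\\ Z^Tt&Z^TSZ\end{pmatrix},$$
and
$$\|e_0e_0^T-\mathcal Du\|_\circ^2=\tfrac12(1-2f^Tt+f^TSf)^2+\sum_i\frac{t_i^TW_it_i}{\omega_i}+\mathcal I_W(S).$$
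By the Cauchy–Schwarz inequality, the minimum over $(t,S)$ is the reciprocal of
$$2+4\sum_i\omega_if_i^TW_i^{-1}f_i+\sum_j(f^TS_jf)^2,\tag{B.6}$$
where $(S_j)$ is an $\mathcal I_W$-orthonormal basis of $\mathcal T_\eta$.

Here $f_i^TW_i^{-1}f_i=g_i+o_P(1)$. Given $W$, the last sum has mean at least $2\tau(W,\mathcal T_\eta)$. Its square root has gradient at most $c\|f\|\|W^{-1}\|$, so it concentrates. By (B.4), we can therefore fix $\eta$ so that the minimizer $u_*$ satisfies
$$\|e_0e_0^T-\mathcal Du_*\|_\circ\le K^{-1/2}+\eta'/2,\qquad \|u_*\|_F\le c\,\varepsilon/\eta\tag{B.7}$$
with probability tending to one. For the second bound, note that the minimum is at most $1/2$. Thus $\|t\|\le cn^{-1/2}$ and $\|S\|_F\le c/n$, and (B.5) applies.

*Step 3: a polynomial field.* We replace $u_*$ by an iterate of the method of Landweber (1951). Regard $\mathcal D$ as a map from the Frobenius norm to $\|\cdot\|_\circ$. By (C-iii), there is a constant $c_0>0$ such that $\mathcal D_0=c_0\varepsilon\mathcal D$ has norm at most one with probability tending to one. Its norm is also bounded in every $L^q$. For a fixed integer $j$, put
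$$u=c_0\varepsilon\,\mathcal D_0^*\sum_{i=0}^{j-1}(I-\mathcal D_0\mathcal D_0^*)^i(e_0e_0^T),\qquad T=e_0e_0^T-\mathcal Du=(I-\mathcal D_0\mathcal D_0^*)^j(e_0e_0^T).$$
Since $x(1-x^2)^j\le(2j)^{-1/2}$ on $[0,1]$, (B.7) gives
$$\|T\|_\circ\le K^{-1/2}+\eta'/2+c/(\eta\sqrt j)$$
with probability tending to one. Fix $j$ so that the right side is at most $\sigma$.

Let $\Theta$ be the preimage of $T$ of least $\omega$-norm. Let $\bar u$ satisfy $\bar uM=u$, with the two blocks of $\dot f$ assigned to their own populations. Then $\|\Theta\|_F$ and $\|\bar u\|_F/\varepsilon$ are bounded in every $L^q$.

Let $h_1$ be the field that moves $\bar Z$ with velocity $\bar u$. It is a polynomial in $\xi$ of degree at most $2j-1$. The Hermite expansion gives
$$\mathbb E(\partial^*h_1)^2\le\mathbb E\|h_1\|^2+\mathbb E\|\nabla h_1\|_F^2\le2j\,\mathbb E\|h_1\|^2\to0.\tag{B.8}$$

Let $h$ be the field from Lemma B.1. On $\{\chi>0\}$, the sum $h_1+h$ changes $\mathcal G$ with velocity exactly $\mathcal Du+T=e_0e_0^T$. Put $\mathcal S=\partial^*\{\chi(h_1+h)\}$. Integration by parts gives (B.2) for smooth compactly supported $\varphi$. This is an identity between finite signed measures, so it holds for all bounded measurable $\varphi$.

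By (B.8) and Lemma B.1, $\mathcal S=\langle\Theta,E\rangle_\omega+o(1)$ in $L^2$. Given $\bar Z$, the main term is a centered Gaussian quadratic form with variance $\|T\|_\circ^2$ and operator norm $O(\ell_*\|\Theta\|_F)$. Thus (F3) gives (B.3).

*Step 4: case (c).* Allow $\dot Z$ to be arbitrary. Then $H=C^{-1}S/2$ solves the equation in (B.5) for every symmetric $S$, so we may take $\mathcal T_\eta$ to be the whole space.

Let $h_1$ be the shortest field in all the Gaussian coordinates that moves $X$ with velocity $L\bar u$. It is a fixed linear function of $\bar u$, and
$$\mathbb E\|h_1\|^2\le\frac{\mathbb E\|L\bar u\|_F^2}{\min_i\lambda_{\min}(\Sigma_i/n_i)}=O\Big(\frac{\Psi}{n\lambda\lambda_0}\Big)\to0.$$
Hence (B.8) still holds, and the rest of the argument is unchanged. ∎

**Proof of Theorem 3.** Theorems 1 and 2 give the lower bound on $\beta^*$. For the upper bound, pass to a subsequence on which $K$ and $\Delta$ converge, and fix $\theta>\lim\Delta$.

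Take any sequence of tests of level $\alpha$. Give the rotation $O$ the Haar law. Under the alternative, let the mean difference be $O\delta$, with $\delta$ as in Lemma B.2. Give $\mu_2$ the law $N(0,s_nI_p)$, with $s_n$ so large that $\bar x_2$ is, up to $o(1)$ in total variation, ancillary and independent of $[d,Y]$. The Gram matrix of $[d,Y]$ is sufficient for the resulting rotation-invariant laws.

By Lemma B.2, there are therefore functions $0\le\varphi\le1$ with $\mathbb E\varphi(\mathcal G)\le\alpha+o(1)$ such that the minimum power is at most $\mathbb E\varphi(\mathcal G+\theta e_0e_0^T)+o(1)$.

Put $\beta_n(s)=\mathbb E\chi\varphi(\mathcal G+se_0e_0^T)$. By (B.2), these functions are uniformly Lipschitz. Along a further subsequence they converge to a function $\beta$ with $\beta(0)\le\alpha$. We have $\varphi\mathcal S\le y\varphi+(\mathcal S-y)_+$ for every $y$. Thus (B.2) and (B.3) give, almost everywhere,
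$$\beta'\le\inf_y\{y\beta+\mathbb E(\sigma\mathsf N-y)_+\}=\sigma\,\Phi'\{\Phi^{-1}(\beta)\},$$
where $\sigma=\lim K^{-1/2}+\eta'$.

So $\Phi^{-1}(\beta)$ increases at rate at most $\sigma$ wherever $0<\beta<1$. It follows that $\beta(\theta)\le\Phi(\sigma\theta-z_\alpha)$. Let $\eta'\downarrow0$ and $\theta\downarrow\lim\Delta$, and recall that $K_\emptyset/K_0\to1$. ∎

## References

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* **28**, 43–62. arXiv:1602.02491.

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* **17**, 975–982.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311–329.

Barnard, G. A. (1963). Discussion of Professor Bartlett's paper. *J. Roy. Statist. Soc. B* **25**, 294.

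Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808–835.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**, 899–912.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *Amer. J. Math.* **73**, 615–624.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.* **48**, 1815–1847.

Ma, Y., Lan, W. and Wang, H. (2015). A high dimensional two-sample test under a low dimensional factor structure. *J. Multivariate Anal.* **140**, 162–170.

Overton, M. L. (1988). On minimizing the maximum eigenvalue of a symmetric matrix. *SIAM J. Matrix Anal. Appl.* **9**, 256–268.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

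Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Scheffé, H. (1943). On solutions of the Behrens–Fisher problem, based on the $t$-distribution. *Ann. Math. Statist.* **14**, 35–44.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp.* **2**, 583–602.

Wang, P. (2026). A covariance-weighted F-type test for the high-dimensional two-sample Behrens–Fisher problem. arXiv:2612.01697.

Wang, R. and Xu, W. (2022). An approximate randomization test for high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. arXiv:2108.01860.

Wang, R. and Xu, X. (2018). On two-sample mean tests under spiked covariances. *J. Multivariate Anal.* **167**, 225–249.

*When does covariance adjustment cost power in high-dimensional two-sample mean tests?* Preprint, arXiv:2612.45183.

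Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.* **105**, 193–215.
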